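\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{times}
\usepackage{algorithm}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\title{Doubling the Stakes:\\ A Short Proof of the Data Prism Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Meister and Valiant showed that almost all of $n$ unknown bits can be recovered in linear time from a large set of unreliable reviews, each covering $r$ of the bits, together with a \emph{constant} number of verified bits. It suffices that more than a $1/(2-2p)^r$ fraction of the reviewers be ``good,'' where $p$ is the error rate of a good reviewer. We give a short, self-contained proof of this theorem, including its bounds on the number of verified bits, the number of reviewers, and the runtime. The reviews rule out one assignment to each set of $r$ bits. A gambler who bets against that assignment bit by bit, doubling the stake after each loss and stopping at the first win, always gains exactly one dollar. These bets form a weak predictor, and we boost it. The algorithm is a single loop with no recursion and no tests, and its analysis consists of a telescoping sum, a potential function, and a union bound.
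\end{abstract}

\section{Introduction}

Suppose you run a library, and a great many anonymous patrons have each marked $r$ random books as liked or disliked. You want to know the tastes of one small group of patrons, say the teachers. You cannot tell which responses are theirs, and the other responses may be arbitrarily misleading. The ``data prism'' theorem of Meister and Valiant~\cite{MV} says that you need only ask the teachers about a constant number of random books. From those answers and the anonymous responses, you can deduce their opinion of nearly the whole catalog, even if their share of the responses is exponentially small in $r$.

The purpose of this paper is to give a simple proof of that theorem. The proof invokes no outside result beyond Markov's inequality and the estimate
\begin{equation}\label{eq:exp}
e^{-y}\le 1-y+y^2 \qquad\text{for } |y|\le 1 .
\end{equation}

\subsection{Formal Model}

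We work in the model of~\cite{MV}, an instance of \emph{semi-verified learning}~\cite{CSV}. There is a set $V$ of $n\ge r$ variables with true values $\sigma:V\to\{\pm1\}$. There are $m$ reviewers, at least $\alpha m$ of whom are good. Each reviewer is then given an independent, uniformly random $r$-subset of $V$, and reports an assignment to it. Each value reported by a good reviewer is correct, independently, with probability at least $1-p\ge 1/2$. The other reports may be adversarial. As in~\cite{MV}, the tally of the reports on a given $r$-set can be queried at unit cost.

The learner is also told the values of $k$ ``verified'' variables $s_1,\dots,s_k$, drawn uniformly from $V$, independently of each other and of the dataset. We write $S=\{s_1,\dots,s_k\}$.\footnote{A uniformly random verified \emph{subset} of size $\min(k,n)$ serves equally well. Draw $k$ independent uniform elements of $V$, and map the distinct ones into the subset by a uniformly random injection. The resulting sequence is again independent and uniform.}

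\subsection{Summary of Results and the Reduction to CSPs}

Throughout, $\eps,\delta\in(0,1)$, and for a sufficiently large absolute constant $C$ we set
\[
B=\frac{4^r}{\eps}\ln\frac3\delta,\qquad k=\lceil C B\ln^3B\rceil=\tilde O\left(\frac1\eps\cdot 2^{2r}\log(1/\delta)\right).
\]
We prove the main theorem of~\cite{MV} in the following explicit form.

\begin{theorem}\label{thm:main}
Suppose that $\alpha>1/(2-2p)^r$, so that $\Delta=\alpha(1-p)^r-2^{-r}$ is positive, and that
\[
m\ \ge\ \frac{4}{\Delta^2}\binom nr\ln\frac{3k^r}{\delta}.
\]
Given $k$ verified values, with probability at least $1-\delta$ one can output an assignment that differs from $\sigma$ on at most $\eps n$ variables. The runtime is $O(k)+2^{O(r)}\log\frac{2}{\eps\delta}\cdot n$.
\end{theorem}

The threshold for $\alpha$ is optimal~\cite[Observation 1]{MV}. The statement is slightly stronger than the original: $m$ carries no $\log n$ factor, and the time per variable is logarithmic in $1/\eps$.

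Following~\cite{MV}, we pass to a constraint satisfaction problem. A \emph{table} specifies one forbidden assignment for each $r$-subset of $V$. We call the table \emph{sound on $S$} if there is no $r$-set $t\subseteq S$ whose forbidden assignment is $\sigma|_t$.

\begin{theorem}\label{thm:csp}
Fix $\sigma$ and any table whose entries can be looked up in time $2^{O(r)}$. Given $k$ verified values, the algorithm of Section~\ref{sec:alg} runs in time $O(k)+2^{O(r)}\log\frac{2}{\eps\delta}\cdot n$, and
\[
\Pr\big[\text{the table is sound on $S$ and the output has more than $\eps n$ errors}\big]\le 2\delta/3 .
\]
\end{theorem}

This contains Theorem 2 of~\cite{MV}, in which each $r$-set $t$ has at most $2^r-1$ allowed assignments, one of them $\sigma|_t$. Forbidding the first assignment that is not allowed gives a table that is sound on all of $V$.

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:csp}]
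For each $r$-set, forbid the least frequently reported of its $2^r$ assignments, breaking ties lexicographically. Fix an $r$-set $t$, let $\mu=m/\binom nr$, and for each reviewer $i$ define
\[
Y_i=\mathbf 1[\text{$i$ is good, is given $t$, and reports $\sigma|_t$}]-2^{-r}\,\mathbf 1[\text{$i$ is given $t$}].
\]
The $Y_i$ are independent, with $|Y_i|\le1$, $\sum_i\E Y_i\ge\mu\Delta$, and $\sum_i\E Y_i^2\le\mu$. If $\sigma|_t$ is forbidden, then it makes up at most a $2^{-r}$ fraction of the reports on $t$, so $\sum_iY_i\le0$. By Markov's inequality and~\eqref{eq:exp}, this has probability at most
\[
\prod_i\E\, e^{-\Delta Y_i/2}\le\exp\left(-\frac{\mu\Delta^2}{2}+\frac{\mu\Delta^2}{4}\right)\le\frac{\delta}{3k^r}.
\]
The set $S$ is independent of the table and contains at most $k^r$ sets of size $r$. Hence the table is sound on $S$ with probability at least $1-\delta/3$. Now apply Theorem~\ref{thm:csp}, conditioned on the dataset.
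\end{proof}

\subsection{Related Work}

The proof in~\cite{MV} descends from constraints on $r$-tuples to conjectured constraints on smaller and smaller tuples, which are estimated by recursive sampling. It ascends again whenever a verified value refutes a conjecture. Each such pass settles a fraction of the remaining variables, and the target accuracy changes from pass to pass. We keep the reduction to constraints from~\cite{MV} and need none of the rest. That paper also gives a short information theoretic argument from Haussler's packing theorem~\cite{Haussler}, which does not give linear time. Semi-verified crowdsourcing in other regimes is studied in~\cite{SVC,ZS}.

Tables of forbidden assignments also appear in learning theory, as \emph{witnesses} of VC dimension~\cite{DKRS} and as \emph{pattern avoidance functions}~\cite{BHMHY}. Bousquet et al.~\cite[Section 5.2]{BHMHY} learn from such a function by running the one-inclusion graph predictor of~\cite{HLW} on the locally consistent assignments. With an added step to amplify the confidence, this gives another route to linear time, using a number of verified values that is only linear in $r$. That route rests on the density and orientation theorems for one-inclusion graphs. It also builds, for each variable, a graph that can have on the order of $\eps^{-(r-1)}$ vertices, so the exponent of $1/\eps$ in its runtime grows with $r$. Our proof uses no VC theory.

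The closest work in method is that of Vadhan~\cite{Vadhan}. He showed that an algorithm for refuting random labels yields a learner, by combining Yao's next-bit predictor~\cite{Yao} with boosting~\cite{Schapire}. Kothari and Livni~\cite{KL} proved an agnostic analog, and Daskalakis and Golowich~\cite{DG} boost a weak learner built from a consistency oracle. We follow Vadhan's plan, viewing a forbidden assignment as a refuter that succeeds with probability $2^{-r}$. The ingredients are classical as well. Doubling bets on a pattern appear, for example, in~\cite{Li}. The potential in Lemma~\ref{lem:fit} is that of AdaBoost~\cite{FS}. Lemma~\ref{lem:gen} is the sample compression argument of Littlestone and Warmuth~\cite{LW}, which Freund~\cite{Freund} applied to boosting. Our contribution is to observe that this plan proves the whole data prism theorem, and that here the next-bit argument reduces to an exact identity. As a result, no weak predictor ever has to be searched for or tested.

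\section{The Algorithm}

We first turn the table into a predictor that is slightly correlated with $\sigma$. The algorithm then adds up many such predictors.

\subsection{Intuition: Betting Against the Forbidden Assignment}

Let $r=2$, and suppose that the pair $(x_1,x_2)$ is known not to take the values $(f_1,f_2)$. Bet one dollar that $\sigma(x_1)\neq f_1$. If you win, stop. If you lose, then $\sigma(x_2)\ne f_2$ is certain, and you bet two dollars on it. Either way you finish one dollar ahead.

Neither bet uses the value of the variable that it is placed on. So if $x_1$ and $x_2$ are verified, we can place both bets on an \emph{unverified} variable $v$: the first using the pair $(v,x_2)$, and the second using the pair $(x_1,v)$. When $x_1,x_2,v$ are independent draws from one distribution, each of these pairs is distributed as $(x_1,x_2)$. The expected gain from the bets on $v$ is therefore still one dollar, whatever the distribution.

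\subsection{From Pairs to $r$-tuples: Doubling Until the First Win}

For a tuple $x=(x_1,\dots,x_r)$ of distinct variables, let $f_i(x)\in\{\pm1\}$ be the value of $x_i$ in the forbidden assignment to $\{x_1,\dots,x_r\}$. If $x$ has a repeated variable, let $f_i(x)$ be $+1$ at first occurrences and $-1$ at all other positions, a pattern that no assignment can match. Thus, if the table is sound on $S$, every $x\in S^r$ has a position $i$ with $f_i(x)=-\sigma(x_i)$.

Define the stake $P_j$ after $j$ steps (with $P_0=1$), the $j$th bet $b_j$, and the \emph{vote} of $x$ on a variable $v$:
\begin{gather*}
P_j(x)=\prod_{i\le j}\big(1+\sigma(x_i)f_i(x)\big),\qquad b_j(x)=-f_j(x)\,P_{j-1}(x),\\
g_x(v)=\sum_{j=1}^r b_j(x_1,\dots,x_{j-1},v,x_{j+1},\dots,x_r).
\end{gather*}
The bet $b_j$ consults $\sigma$ only in the first $j-1$ positions. Hence for $x\in S^r$ and \emph{any} $v\in V$, we can compute $g_x(v)$ from the verified values and $r$ table lookups. Since $|b_j|\le2^{j-1}$, we have $|g_x(v)|\le 2^r$.

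\begin{lemma}\label{lem:bet}
Suppose that the table is sound on $S$. If $x_1,\dots,x_r,v$ are independent draws from any one distribution on $S$, then $\E[\sigma(v)g_x(v)]=1$.
\end{lemma}
\begin{proof}
Replacing $x_j$ by $v$ does not change the distribution of $x$, so
\[
\E[\sigma(v)g_x(v)]=\sum_{j=1}^r\E[\sigma(x_j)b_j(x)]=\sum_{j=1}^r\E[P_{j-1}(x)-P_j(x)]=1-\E[P_r(x)].
\]
By soundness, one of the factors of $P_r(x)$ is always zero.
\end{proof}

\subsection{The Full Algorithm}\label{sec:alg}

Each variable keeps a running total $F(v)$ of the votes it has received. The voting tuples are drawn from $S$, favoring the variables on which the total is doing worst.

\begin{algorithm}[H]
BET AND VOTE:\\
Input: A table, and the values of $\sigma$ on $S$. Set $\eta=4^{-r}/2$ and $L=\lceil4^{r+1}\ln(3k/\delta)\rceil$.\\
Output: An assignment to all $n$ variables.
\begin{enumerate}
\item Set $F(v)=0$ for every $v\in V$.
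\item Repeat $L$ times:
\begin{itemize}
\item Draw $x_1,\dots,x_r$ independently from $S$, choosing $u$ with probability proportional to $e^{-\eta\sigma(u)F(u)}$.
\item Add $g_x(v)$ to $F(v)$ for every $v\in V$.
\end{itemize}
\item Assign each $v\in V$ the sign of $F(v)$, taking $+1$ when $F(v)=0$.
\end{enumerate}
\end{algorithm}

\section{The Analysis}

We show that the output is correct on $S$, and then that it depends on too few of the samples for this to be a coincidence.

\begin{lemma}\label{lem:fit}
Fix a sample for which the table is sound on $S$. The output agrees with $\sigma$ on all of $S$, except with probability at most $k\exp(-L/4^{r+1})$.
\end{lemma}
\begin{proof}
Let $Z=\sum_{v\in S}e^{-\eta\sigma(v)F(v)}$, which is initially at most $k$. A round that draws $x$ multiplies $Z$ by $\E_v\,e^{-\eta\sigma(v)g_x(v)}$, where $v$ has the same distribution as each $x_i$ in that round. By~\eqref{eq:exp} and Lemma~\ref{lem:bet}, the expectation of this factor, given the earlier rounds, is at most
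\[
1-\eta+\eta^24^r=1-4^{-(r+1)} .
\]
Thus $\E Z\le k\exp(-L/4^{r+1})$ at the end. An error on any $v\in S$ forces $Z\ge1$, so the claim follows from Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:gen}
Fix any table, and suppose that $d=rL$ is at most $k$. Except with probability at most $k^d(1-\eps)^{k-d}$ over the sample, every possible output that agrees with $\sigma$ on $S$ has at most $\eps n$ errors.
\end{lemma}
\begin{proof}
With $\sigma$ and the table fixed, the output is determined by the sequence of $d$ variables drawn in Step 2. For each list of indices $I\in\{1,\dots,k\}^d$, let $\sigma_I$ be the output determined by the sequence $s_{I_1},\dots,s_{I_d}$. Fix $I$ and condition on these samples, which fixes $\sigma_I$. At least $k-d$ other samples remain independent and uniform. If $\sigma_I$ has more than $\eps n$ errors, they all miss those errors with probability at most $(1-\eps)^{k-d}$. Take a union bound over the $k^d$ lists.
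\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:csp}]
The failure probability in Lemma~\ref{lem:fit} is at most $\delta/3$ by the choice of $L$. Lemma~\ref{lem:gen} applies, with failure probability at most $\delta/3$, provided that
\begin{equation}\label{eq:k}
\eps k\ \ge\ rL(1+\ln k)+\ln(3/\delta).
\end{equation}
We have $r\le\ln B$, $L=O(\eps B\ln k)$, and $\ln k=O(\ln C\cdot\ln B)$. So the right side of~\eqref{eq:k} is $O(\ln^2C)\cdot\eps B\ln^3B$, while the left side is at least $C\cdot\eps B\ln^3B$. Hence~\eqref{eq:k} holds for a large absolute constant $C$, and the two lemmas give the claimed probability.

Reading the sample takes time $O(k)$. Each round makes at most $rn$ table lookups and $O(r^2n)$ arithmetic and sampling operations, and there are $L=2^{O(r)}\log\frac2{\eps\delta}$ rounds.
\end{proof}

\paragraph{Remark.} The dependence of $k$ on $\delta$ can be made additive. Take $L=\lceil4^{r+1}\ln(2k)\rceil$, and run the algorithm on the same sample up to $\lceil\log_2(3/\delta)\rceil$ times, stopping when the output is correct on $S$. If the table is sound on $S$, each run achieves this with probability at least $1/2$ by Lemma~\ref{lem:fit}. Lemma~\ref{lem:gen} covers all the runs at once, and~\eqref{eq:k} now holds with $k=O\big(\frac1\eps(r4^r\log^2(2^r/\eps)+\log(1/\delta))\big)$.

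\section{Future Work}

Meister and Valiant ask whether far fewer than $n^r$ reviewers can suffice when $\alpha$ is exponentially small in $r$. Our proof does not settle this. The algorithm reads only $rLn$ entries of the table, but the verified sample determines which ones, so the argument needs most entries to be correct. One possible approach is to look for betting strategies that follow chains of overlapping constraints, and that keep a positive expected gain when most $r$-sets have no reviews at all.

\begin{thebibliography}{99}

\bibitem{BHMHY}
O.~Bousquet, S.~Hanneke, S.~Moran, R.~van Handel, and A.~Yehudayoff.
\newblock A theory of universal learning.
\newblock In {\em Symposium on Theory of Computing}, 2021. arXiv:2011.04483.

\bibitem{CSV}
M.~Charikar, J.~Steinhardt, and G.~Valiant.
\newblock Learning from untrusted data.
\newblock In {\em Symposium on Theory of Computing}, 2017.

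\bibitem{DG}
C.~Daskalakis and N.~Golowich.
\newblock Is efficient PAC learning possible with an oracle that responds ``yes'' or ``no''?
\newblock In {\em Conference on Learning Theory}, 2024. arXiv:2406.11667.

\bibitem{DKRS}
V.~Delle Rose, A.~Kozachinskiy, C.~Rojas, and T.~Steifer.
\newblock Find a witness or shatter: the landscape of computable PAC learning.
\newblock In {\em Conference on Learning Theory}, 2023. arXiv:2302.04731.

\bibitem{Freund}
Y.~Freund.
\newblock Boosting a weak learning algorithm by majority.
\newblock {\em Information and Computation}, 121(2):256--285, 1995.

\bibitem{FS}
Y.~Freund and R.~E. Schapire.
\newblock A decision-theoretic generalization of on-line learning and an application to boosting.
\newblock {\em Journal of Computer and System Sciences}, 55(1):119--139, 1997.

\bibitem{Haussler}
D.~Haussler.
\newblock Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension.
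\newblock {\em Journal of Combinatorial Theory, Series A}, 69(2):217--232, 1995.

\bibitem{HLW}
D.~Haussler, N.~Littlestone, and M.~K. Warmuth.
\newblock Predicting $\{0,1\}$-functions on randomly drawn points.
\newblock {\em Information and Computation}, 115(2):248--292, 1994.

\bibitem{KL}
P.~K. Kothari and R.~Livni.
\newblock Agnostic learning by refuting.
\newblock In {\em Innovations in Theoretical Computer Science}, 2018. arXiv:1709.03871.

\bibitem{Li}
S.-Y.~R. Li.
\newblock A martingale approach to the study of occurrence of sequence patterns in repeated experiments.
\newblock {\em Annals of Probability}, 8(6):1171--1176, 1980.

\bibitem{LW}
N.~Littlestone and M.~K. Warmuth.
\newblock Relating data compression and learnability.
\newblock Manuscript, University of California, Santa Cruz, 1986.

\bibitem{MV}
M.~Meister and G.~Valiant.
\newblock A data prism: Semi-verified learning in the small-alpha regime.
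\newblock In {\em Conference on Learning Theory}, PMLR 75:1530--1546, 2018. Numbering refers to arXiv:1708.02740.

\bibitem{Schapire}
R.~E. Schapire.
\newblock The strength of weak learnability.
\newblock {\em Machine Learning}, 5(2):197--227, 1990.

\bibitem{SVC}
J.~Steinhardt, G.~Valiant, and M.~Charikar.
\newblock Avoiding imposters and delinquents: Adversarial crowdsourcing and peer prediction.
\newblock In {\em Advances in Neural Information Processing Systems}, 2016.

\bibitem{Vadhan}
S.~Vadhan.
\newblock On learning vs.\ refutation.
\newblock In {\em Conference on Learning Theory}, PMLR 65:1835--1848, 2017.

\bibitem{Yao}
A.~C. Yao.
\newblock Theory and applications of trapdoor functions.
\newblock In {\em Foundations of Computer Science}, pages 80--91, 1982.

\bibitem{ZS}
S.~Zeng and J.~Shen.
\newblock Semi-verified PAC learning from the crowd.
\newblock arXiv:2106.07080, 2021.

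\end{thebibliography}

\end{document}
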